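# Contraction-Preserving Safety Filters with Optimal Gain: A Virtual-State Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much stability a controller must lose when its inputs are corrected to satisfy a discrete-time control barrier condition. We focus on *safety filters*, which always return a safe input and leave safe inputs unchanged. Suppose that the nominal closed loop is $\rho$-Lipschitz, that the safe transitions form a convex set, and that the set of safe successor states is $\kappa$-Lipschitz in the state. We prove that the best Lipschitz constant that can be guaranteed, in all dimensions, by a filter that evaluates the controller at $q$ states is exactly

$$\gamma_q=\sqrt{\frac{\rho^{2q+2}-\kappa^{2q+2}}{\rho^{2q}-\kappa^{2q}}}\qquad\Big(\gamma_q=\rho\sqrt{1+1/q}\ \text{ if }\rho=\kappa\Big).$$

This decreases from $\sqrt{\rho^2+\kappa^2}$ to $\max\{\rho,\kappa\}$. The optimal filter consults the controller at *virtual states* and averages the corrected answers. For fully actuated plants with fixed constraint normals and no input limits, it takes $q$ ordinary barrier quadratic programs and $q-1$ projections onto the state constraints. In contrast, the usual projection can be arbitrarily expansive for arbitrarily small $\rho$ and $\kappa$.

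## I. Introduction

Robots that learn during operation usually combine a stabilizing controller, a learned correction, and a safety layer. The safe non-stochastic control method of Zhou, Song, and Tzoumas [1] is an example. It assumes a stable or pre-stabilized plant, builds a set of safe inputs from a noise-robust control barrier function (CBF), and projects onto that set. Two of its baselines are fixed controllers followed by the same projection. Its regret restarts the comparator from the learner's state at every step, so it does not reveal whether the stability survives the projection. Keeping that stability raises three challenges.

*Challenge I: The Safe Set Moves with the State.* Projection onto a fixed convex set is nonexpansive. The safe set of [1] depends on the state, which creates a second feedback loop.

*Challenge II: There Is No Fixed Equilibrium.* Under arbitrary bounded noise and changing corrections, the useful property is *contraction*: any two trajectories driven by the same signals approach each other. Regret analyses of nonlinear control rely on properties of this kind [4], [5].

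*Challenge III: The Controller Is a Black Box.* A safety layer may evaluate a learned controller a few times per step, but it cannot redesign it.

We therefore ask: *how much contraction can a safety filter preserve if it may evaluate the controller $q$ times?*

**Contributions.** We answer this question exactly.

*a) Approach:* We provide the *Virtual-State Filter* (VSF, Algorithm 1). It feeds each correction back into the state that is shown to the controller.

*b) Generality:* VSF covers linear plants with arbitrary time-varying polytopic state and input constraints, and a class of nonlinear control-affine plants. Its main subroutine has a closed form in the fully actuated case (Lemma 1). In general, it is approximated by a number of projections that is polylogarithmic in the accuracy and independent of the dimension (Lemma 2 and Theorem 3).

*c) Performance Guarantees and Optimality:* VSF has gain at most $\gamma_q$ (Theorem 1). No deterministic memoryless filter can guarantee less, even for box constraints and affine controllers (Theorem 2). In continuous time, VSF removes the lower bound on the barrier rate in the contraction guarantee of [8] (Corollary 1).

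**Analytical Evaluations.** Section VI gives two planar systems in which the projection of [1] is unstable and VSF contracts. A third system shows that our convexity assumption cannot be dropped.

## II. Related Work

**Stability of safety filters.** CBF filters [2], [3] can create spurious equilibria and unstable modes. Davydov and Bullo [7] and Mousavi, Mestres, and Ames [6] give matrix inequalities that certify stability of projection-based loops. The closest control result is that of Allibhoy and Cortés [8]. They filter a $\sigma$-strongly monotone, $\ell$-Lipschitz flow over a polyhedron, and prove contraction when the barrier rate exceeds $\ell^2/(4\sigma)$. These works analyze the projection, whereas we optimize over all filters. Stability can also be imposed as an additional constraint [9], but such a filter may override safe inputs.

**Lipschitz selections.** The quadratic program can be reformulated to be locally Lipschitz [10]. Steiner points give Lipschitz selections with constants that grow with the dimension [11, Ch. 9]. Neither yields the constants below one that contraction requires. The closest mathematical result is Ciosmak's refinement [12] of Kirszbraun's theorem [13]: a nonexpansive map can be extended without increasing its uniform distance from a given affine nonexpansive map. This is an existence counterpart of our limit $q\to\infty$, for balls that translate affinely. To our knowledge, the problem with finitely many evaluations has not been studied.

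**Borrowed techniques.** Returning a correction to the controller is the principle of anti-windup [14]. The chain in Lemma 2 uses the fact that a cascade of passive two-ports is passive, as in wave digital filters [15]. The lower bound uses a resisting oracle and a shift operator, as in [16], [17].

## III. Problem Formulation

**Control-Affine Systems.** As in [1], consider

$$x_{t+1}=f(x_t)+g(x_t)u_t+w_t,\qquad x_t\in\mathbb R^d,\quad\|w_t\|\le W.$$

Norms are Euclidean. Weighted Euclidean norms are covered by a change of coordinates. We write $\Pi_A$ for the projection onto a closed convex set $A$.

**Safety Constraints.** The state must lie in a bounded polytope $\mathcal S_t=\{x: L_tx\le l_t\}$, and the input in a polyhedron $\mathcal C_t$. For a barrier rate $\alpha\in(0,1]$, the inputs allowed by [1, Lemma 2] lead to the following *safe successors* of $x$, before noise:

$$K_t(x)=\big\{y\in f(x)+g(x)\mathcal C_t:\ L_{t+1}y+r_t\le l_{t+1}-(1-\alpha)(l_t-L_tx)\big\}.\tag{1}$$

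The $i$th entry of $r_t$ is $W$ times the norm of the $i$th row of $L_{t+1}$. If $x\in\mathcal S_t$ and $y\in K_t(x)$, then $y+w_t\in\mathcal S_{t+1}$. We work with one time step and drop the index $t$.

**Assumption 1** (Convex Safe Transitions). $K(x)\ne\emptyset$ for all $x\in\mathcal S$, and $\Gamma\triangleq\{(x,y):x\in\mathcal S,\ y\in K(x)\}$ is compact and convex.

The convexity holds for every linear plant. It also holds without input limits if $f(x)=Ax+B\varphi(x)$ and $g(x)=B\psi(x)$ with $\psi(x)$ invertible, as for a pendulum.

**Assumption 2** (Lipschitz Safe Sets). For a known $\kappa>0$, we have $\operatorname{dist}(y,K(x'))\le\kappa\|x-x'\|$ for all $(x,y)\in\Gamma$ and $x'\in\mathcal S$.

Such a $\kappa$ exists whenever $\Gamma$ is a polytope [18].

**Remark 1** (Fully Actuated Case). Suppose that $g(x)$ is invertible, there are no input limits, $L_{t+1}=L_t$, and $\alpha<1$. Then (1) becomes

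$$K(x)=\kappa x+P,\qquad\kappa=1-\alpha,\tag{2}$$

for a polytope $P$ that does not depend on $x$.

**Assumption 3** (Nominal Loop). For a known $\rho>0$, the nominal controller $\pi$ makes $F(x)\triangleq f(x)+g(x)\pi(x)$ a $\rho$-Lipschitz map on $\mathcal S$.

**Control Performance Metric.** We measure a filter by the Lipschitz constant of the filtered loop.

**Definition 1** (Filter and Gain). A *$q$-evaluation filter* is a deterministic procedure that knows the plant and the constraints. Given $x\in\mathcal S$, it evaluates $F$ at up to $q$ adaptively chosen states and returns a point $G_F(x)$. It must be

- *safe:* $G_F(x)\in K(x)$;
- *transparent:* $G_F(x)=F(x)$ whenever $F(x)\in K(x)$.

Its *gain* is the supremum of the Lipschitz constant of $G_F$ over all $F$ that satisfy Assumption 3.

The plant receives a safe input with successor $G_F(x)$, namely $\pi(x)$ whenever that input is safe. For $g=I$, the projection of [1] is the 1-evaluation filter $\Pi_{K(x)}F(x)$.

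**Problem 1** (Contraction-Preserving Safety Filtering). Given $q$, $\rho$, and $\kappa$, find the smallest gain that a $q$-evaluation filter can guarantee under Assumptions 1–3, and find a filter that attains it.

## IV. Algorithm for Contraction-Preserving Filtering

### A. Preliminaries: Correctors

For $\mu>0$, let $\|(x,y)\|_\mu^2\triangleq\mu^2\|x\|^2+\|y\|^2$.

**Definition 2** (Corrector). A *corrector* is a map $\Lambda:\mathcal S\times\mathbb R^d\to\mathcal S\times\mathbb R^d$ such that

1. the second component of $\Lambda(x,y)$ lies in $K(x)$;
2. $\Lambda$ is the identity on $\Gamma$;
3. $\Lambda$ is nonexpansive in $\|\cdot\|_\kappa$.

Thus a corrector turns a state and a proposed successor into a virtual state and a safe successor. The projection onto $\Gamma$ is generally not a corrector, because its output is safe for the projected state rather than for $x$.

**Lemma 1** (Closed-Form Corrector). *Under (2), a corrector is*

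$$\Lambda(x,y)=\Big(\Pi_{\mathcal S}\big(x+\tfrac{y-p}{\kappa}\big),\ p\Big),\qquad p=\Pi_{K(x)}y.\tag{3}$$

### B. VSF: The Basic Algorithm

Define the weights

$$\lambda_j\triangleq\frac{(\kappa/\rho)^{2(j-1)}}{\sum_{i=0}^{q-1}(\kappa/\rho)^{2i}},\qquad j=1,\dots,q.\tag{4}$$

> **Algorithm 1: Virtual-State Filter (VSF).**
>
> **Input:** State $x$; budget $q$; corrector $\Lambda$.
>
> 1. Set $\xi_1=x$.
> 2. For $j=1,\dots,q$, evaluate $F(\xi_j)$ and set $(\xi_{j+1},y_j)=\Lambda(x,F(\xi_j))$.
> 3. Return $G_F(x)=\sum_{j=1}^q\lambda_jy_j$.

The controller is consulted at the virtual states $\xi_j$, but each answer is made safe for the true state $x$. With (3) and $q=1$, VSF is the projection.

### C. Extension of VSF to General Constraints

Fix $\mu>\kappa$ and an integer $N\ge1$, and let $\Pi_\Gamma$ be the projection in $\|\cdot\|_\mu$. Given $(x,y)\in\mathcal S\times\mathbb R^d$, consider the chain

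$$(a_{k-1},b_k)=\Pi_\Gamma(a_k,b_{k-1}),\quad k=1,\dots,N,\qquad a_N=x,\quad b_0=y.\tag{5}$$

States and successors travel through the chain in opposite directions.

**Lemma 2** (Construction of a Corrector). *Under Assumptions 1 and 2, (5) has a unique solution. The map $\Lambda_{\mu,N}(x,y)\triangleq(a_0,b_N)$ is the identity on $\Gamma$, is nonexpansive in $\|\cdot\|_\mu$, and satisfies*

$$\operatorname{dist}(b_N,K(x))\le2(\kappa/\mu)^{2N}\operatorname{dist}(y,K(x)).\tag{6}$$

*Moreover, a corrector exists and is a limit of such maps.*

## V. Contraction Analysis

We use the notation

$$\gamma_q(\rho,\kappa)^2\triangleq\kappa^2+\frac{\rho^2}{\sum_{i=0}^{q-1}(\kappa/\rho)^{2i}}.\tag{7}$$

Summing the geometric series gives the formula in the abstract.

**Theorem 1** (Gain of Algorithm 1). *Under Assumptions 1–3, VSF is a $q$-evaluation filter. For all $x,x'\in\mathcal S$ and all nominal loops $F,F'$,*

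$$\|G_F(x)-G_{F'}(x')\|\le\gamma_q\|x-x'\|+q\sup_{\mathcal S}\|F-F'\|,\tag{8}$$

$$\|G_F(x)-\Pi_{K(x)}F(x)\|\le q\operatorname{dist}(F(x),K(x)).\tag{9}$$

By (9), VSF intervenes at most $q+1$ times as much as the projection does at the same state. If $\rho$ and $\kappa$ are valid at all times, (8) shows that any two filtered trajectories obey

$$\|x_{t+1}-x'_{t+1}\|\le\gamma_q\|x_t-x'_t\|+q\sup\|F_t-F'_t\|+\|w_t-w'_t\|.$$

When $\gamma_q<1$, the loop therefore forgets its initial state, past noise, and past learning updates exponentially fast. This holds however fast the constraints change in time.

**Theorem 2** (Optimality of Algorithm 1).

*(i) Let $\rho,\kappa\in(0,1)$ and $d\ge2q+1$. For the plant $x_{t+1}=u_t+w_t$, there are a box $\mathcal S$ and a noise bound $W$ such that (2) holds and every $q$-evaluation filter has gain at least $\gamma_q(\rho,\kappa)$. Affine nominal controllers suffice for this bound.*

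*(ii) Consider any system satisfying Assumptions 1–3 for which the range of $g(x)$ does not depend on $x$. Let $\kappa^\star$ be the infimum of the constants valid in Assumption 2. Every filter has gain at least $\kappa^\star$, even with unlimited evaluations.*

Theorems 1 and 2(i) solve Problem 1.

*a) Dependency on $q$:* By (7), $\gamma_q\downarrow\max\{\rho,\kappa\}$. For $\rho,\kappa<1$, contraction can be guaranteed in all dimensions if and only if

$$q>\frac{\log\big((1-\rho^2)/(1-\kappa^2)\big)}{\log(\kappa^2/\rho^2)},$$

where the right side is $\rho^2/(1-\rho^2)$ if $\rho=\kappa$. Under (2), the projection is thus the best 1-evaluation filter, and it guarantees contraction exactly when $\rho^2+(1-\alpha)^2<1$. For fixed $\rho<1$ and $\alpha\to0$, the necessary and sufficient budget is $\Theta(\log(1/\alpha))$.

*b) Dependency on $\kappa$:* For each system in Theorem 2(ii) with $\rho<1$, a filter with gain below one exists if and only if $\kappa^\star<1$. Conditioning of the constraints plays no further role.

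The general corrector is defined by a limit, so we also give a finite procedure.

**Theorem 3** (Finite Implementation). *Let Assumptions 1–3 hold, and let $\mu>\kappa$, $\varepsilon\in(0,1)$, and $N=\lceil\log(4/\varepsilon)/\log(\mu^2/\kappa^2)\rceil$. There is a safe and transparent $q$-evaluation filter $\hat G$ that uses $O(qN^3\log(8N/\varepsilon))$ projections onto $\Gamma$ or $K(x)$ and satisfies*

$$\|\hat G_F(x)-\hat G_F(x')\|\le\gamma_q(\rho,\mu)\|x-x'\|+2q\varepsilon D,$$

*where $D\triangleq\max_{x,\xi\in\mathcal S}\operatorname{dist}(F(\xi),K(x))$.*

Finally, consider the setting of [8]. The plant is $\dot x=u$ and the nominal input is $-H(x)$, where $H$ is $\sigma$-strongly monotone and $\ell$-Lipschitz. For a bounded polytope $\mathcal S$, the barrier condition with rate $\alpha>0$ is $u\in\alpha(\mathcal S-x)$. Let $x^\star$ solve the variational inequality of $H$ on $\mathcal S$.

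**Corollary 1** (Contraction at Every Barrier Rate). *For every $\alpha>0$ and $0<c<\min\{\sigma,\alpha\}$, VSF yields a Lipschitz feedback $V(x)\in\alpha(\mathcal S-x)$ on $\mathcal S$. It equals $-H(x)$ whenever $-H(x)$ is admissible, vanishes at $x^\star$, and satisfies*

$$\langle V(x)-V(x'),x-x'\rangle\le-c\|x-x'\|^2.$$

## VI. Analytical Evaluations

All examples have $d=2$, $g=I$, and $W=0$. They are computed exactly, and we report no simulations.

### A. One Extra Evaluation Restores Stability

**Setup.** Let $n_t=(\cos\frac{\pi t}{4},\sin\frac{\pi t}{4})$, and let $\mathcal S$ be the octagon $\{x:\langle n_t,x\rangle\le1\text{ for all }t\}$. Take $f=0$, $\alpha=0.2$, and no input limits, so $K(x)=0.8x+0.2\mathcal S$. Let $F_t(x)=0.8Jx+v_t$, where $J$ is the rotation by $\pi/2$. Define $\bar x_1=0$ and $\bar x_{t+1}=0.8\bar x_t+0.2n_t$. Choose the feedforward $v_t$ so that $F_t(\bar x_t)=\bar x_{t+1}+n_t$.

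**Results.** Under the projection, $\bar x_t$ is a trajectory, and only the face with normal $n_t$ is active. In a neighborhood of fixed size, the filtered map is affine with Jacobian $0.8\,[n_tn_t^\top+(I-n_tn_t^\top)J]$. This matrix sends $n_t$ to $0.8\sqrt2\,n_{t+1}$. Small perturbations therefore grow by the factor $\gamma_1\approx1.13$ at every step. With $q=2$, VSF contracts all of $\mathcal S$ by the factor $\gamma_2=0.8\sqrt{3/2}<0.98$.

### B. The Projection Has Unbounded Gain under Input Limits

**Setup.** Let $0<\epsilon<\kappa\le\frac12$, $\alpha=1$, and $f(x)=(0,-\kappa x_1)$. Take $\mathcal S=[-1,1]\times[-1,0]$ and $\mathcal C=\{u:|u_1|\le1,\ -2\le u_2\le\epsilon u_1\}$. Then

$$K(x)=\{y\in\mathcal S:\ y_2\le\epsilon y_1-\kappa x_1\}.$$

Assumption 2 holds with constant $\kappa$, as lowering $y_2$ shows. Let the nominal loop be constant, $F\equiv(-\epsilon,2)$.

**Results.** For $|x_1|\le\epsilon^2/\kappa$, the projection is the vertex $y=(\kappa x_1/\epsilon,0)$. Indeed,

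$$F-y=(1-y_1/\epsilon)(0,1)+(1+y_1/\epsilon)(-\epsilon,1)$$

is a nonnegative combination of the active normals. The origin is therefore an unstable equilibrium with multiplier $\kappa/\epsilon$, which can be arbitrarily large. With $q=1$, VSF makes this loop $\kappa$-Lipschitz.

### C. Convexity Cannot Be Dropped

**Setup.** Let $\rho,\kappa\in(0,1)$, $\alpha=1$, $\mathcal S=[-1,1]^2$, $\mathcal C=\{0\}\times[-1,1]$, and $f(x)=(\kappa|x_1|,0)$. Then $K(x)=\{\kappa|x_1|\}\times[-1,1]$ satisfies Assumption 2, but $\Gamma$ is not convex. Let $F(x)=(\kappa,\rho x_1)$.

**Results.** Transparency forces $G_F(\pm1,0)=(\kappa,\pm\rho)$, and safety puts $G_F(0)$ on the second axis. Every filter thus has gain at least $\sqrt{\rho^2+\kappa^2}$, regardless of $q$.

## VII. Conclusion

**Summary.** With convex safe transitions, the optimal gain of a $q$-evaluation safety filter is $\gamma_q$, and VSF attains it. A filter that only sees the proposed input can guarantee no better than $\sqrt{\rho^2+\kappa^2}$. Additional evaluations reduce this to $\max\{\rho,\kappa\}$ without changing the barrier or overriding a safe input.

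**Future work.** Theorem 2(i) concerns the one-step gain of memoryless filters in dimension at least $2q+1$. Lower dimensions and filters with memory remain open. So do smooth nonlinear plants with active input limits, where $\Gamma$ is convex only up to curvature.

## Appendix

When two runs are compared, $\Delta$ denotes the difference of corresponding quantities.

### A. Proof of Theorem 1

Each $y_j$ lies in the convex set $K(x)$, so VSF is safe. If $F(x)\in K(x)$, induction gives $\xi_j=x$ and $y_j=F(x)$, so VSF is transparent.

*Dependence on the state.* Run VSF with the same $F$ at $x$ and $x'$. Since $\Lambda$ is nonexpansive,

$$\kappa^2\|\Delta\xi_{j+1}\|^2+\|\Delta y_j\|^2\le\kappa^2\|\Delta x\|^2+\rho^2\|\Delta\xi_j\|^2.$$

Multiply by $\lambda_j$ and sum over $j$. The virtual-state terms telescope, because $\lambda_j\kappa^2=\lambda_{j+1}\rho^2$. Using $\Delta\xi_1=\Delta x$ and Jensen's inequality,

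$$\|\Delta G_F\|^2\le\sum_j\lambda_j\|\Delta y_j\|^2\le(\kappa^2+\lambda_1\rho^2)\|\Delta x\|^2=\gamma_q^2\|\Delta x\|^2.\tag{10}$$

*Dependence on errors.* Suppose that $\hat\xi_1=x$, $\hat\xi_j\in\mathcal S$, and

$$\|(\hat\xi_{j+1},\hat y_j)-\Lambda(x,F(\hat\xi_j))\|_\kappa\le\eta,\qquad j=1,\dots,q.$$

We claim that

$$\Big\|\sum_j\lambda_j\hat y_j-G_F(x)\Big\|\le q\eta.\tag{11}$$

Let $s=\kappa/\rho$, $E_0=0$, and $E_j=\|(\hat\xi_{j+1}-\xi_{j+1},\hat y_j-y_j)\|_\kappa$. Then

$$E_j\le\eta+\rho\|\hat\xi_j-\xi_j\|\le\eta+E_{j-1}/s,$$

so $E_j\le\eta\sum_{i=0}^{j-1}s^{-i}$. Hence

$$\sum_j\lambda_jE_j\le\eta\lambda_1\sum_{i=0}^{q-1}\ \sum_{j=i+1}^{q}s^{j-1}s^{j-1-i}.$$

By the Cauchy–Schwarz inequality, each inner sum is at most $\sum_{k=0}^{q-1}s^{2k}=1/\lambda_1$. This proves (11).

The iterates for $F'$ satisfy the hypothesis of (11) with $\eta=\sup\|F-F'\|$. Together with (10), this gives (8).

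For (9), let $p=\Pi_{K(x)}F(x)$ and take $(\hat\xi_j,\hat y_j)=(x,p)$ for all $j$. Since $\Lambda(x,p)=(x,p)$, the hypothesis holds with $\eta=\|F(x)-p\|$. ∎

The proofs of (10) and (11) use only that $\Lambda$ is a nonexpansive self-map of $\mathcal S\times\mathbb R^d$.

### B. Proof of Theorem 2

*(i)* Take $\alpha=W=1-\kappa$ and $\mathcal S=\mathcal C=[-1,1]^{d-1}\times[-2,2]$. Let $\nu$ be the last coordinate vector. Then (1) gives

$$K(x)=\kappa x+\{s\nu:|s|\le\alpha\}.$$

Set $c_i=c_1(\rho/\kappa)^{i-1}$ for $i=1,\dots,q$. Choose $c_1>0$ so small that $\sum_ic_i^2\le1$ and $\rho c_q\le\alpha$.

Run the filter at $x=0$. We may assume that it makes exactly $q$ queries $\xi_1,\dots,\xi_q$. After query $j$, choose a unit vector $e_j$ orthogonal to $\nu$, to $e_1,\dots,e_{j-1}$, and to $\xi_1,\dots,\xi_j$. This imposes at most $2q<d$ linear conditions. Answer the query with

$$\kappa c_1e_1+\rho\sum_{i=1}^{j-1}\langle e_i,\xi_j\rangle e_{i+1}.$$

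Since $e_i\perp\xi_j$ for $i\ge j$, all answers agree with both of the affine maps

$$F_\pm(\xi)=\kappa c_1e_1+\rho\sum_{i=1}^{q-1}\langle e_i,\xi\rangle e_{i+1}\pm\rho\langle e_q,\xi\rangle\nu.$$

Both maps are $\rho$-Lipschitz. The filter cannot distinguish them, so by safety $G_{F_+}(0)=G_{F_-}(0)=s\nu$ for some $s$.

Let $x'=\sum_ic_ie_i\in\mathcal S$. Since $\rho c_i=\kappa c_{i+1}$,

$$F_\pm(x')=\kappa x'\pm\rho c_q\nu\in K(x').$$

Transparency forces $G_{F_\pm}(x')=F_\pm(x')$. For the sign opposite to that of $s$ (either sign if $s=0$),

$$\frac{\|G_{F_\pm}(x')-G_{F_\pm}(0)\|^2}{\|x'\|^2}\ge\kappa^2+\frac{\rho^2c_q^2}{\sum_ic_i^2}=\gamma_q^2.$$

The empty interior of $K(x)$ is inessential. With $W=\alpha-\tau$ for small $\tau>0$, the constraints are strictly feasible and $G_{F_\pm}(0)$ is within $\tau\sqrt d$ of the last axis. The same argument then gives the bound $\gamma_q-\tau\sqrt d/\|x'\|$.

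*(ii)* Fix a nominal loop $F_0$, a pair $(x,y)\in\Gamma$, and $x'\in\mathcal S\setminus\{x\}$. The vector $y-F_0(x)$ lies in the common range of $g$, so $F=F_0+y-F_0(x)$ also satisfies Assumption 3. Transparency gives $G_F(x)=y$, and safety gives $G_F(x')\in K(x')$. The gain is therefore at least $\operatorname{dist}(y,K(x'))/\|x-x'\|$. The supremum of this ratio is $\kappa^\star$. ∎

### C. Proof of Lemma 1

Properties 1 and 2 are immediate. For property 3, let $n=y-p$. Since $p-\kappa x=\Pi_P(y-\kappa x)$, the vector $n$ is normal to $P$ at $p-\kappa x$. Monotonicity of the normal cone gives $\langle\Delta n,\Delta p-\kappa\Delta x\rangle\ge0$. Hence

$$\|\kappa\Delta x+\Delta n\|^2+\|\Delta p\|^2=\kappa^2\|\Delta x\|^2+\|\Delta y\|^2-2\langle\Delta n,\Delta p-\kappa\Delta x\rangle\le\|(\Delta x,\Delta y)\|_\mu^2\Big|_{\mu=\kappa}.$$

Applying $\Pi_{\mathcal S}$ to the first component preserves this bound. ∎

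### D. Proof of Lemma 2

*Existence and uniqueness.* Collect the unknowns as $z=(z_1,\dots,z_N)$, where $z_k=(a_{k-1},b_k)$, with norm $\|z\|^2=\sum_k\|z_k\|_\mu^2$. Define the affine map $\mathcal T$ by $(\mathcal Tz)_k=(a_k,b_{k-1})$, using $a_N=x$ and $b_0=y$. Its linear part $\Sigma$ shifts the two components in opposite directions, so $\|\Sigma\|\le1$ and $\Sigma^N=0$.

Equation (5) says that $z\in\Gamma^N$ and that $\mathcal Tz-z$ is normal to $\Gamma^N$ at $z$. Equivalently, $z$ is a fixed point of

$$\Phi(z)\triangleq\Pi_{\Gamma^N}\big(\tfrac12(z+\mathcal Tz)\big).$$

For any $e$, the identity $e=\sum_{i=0}^{N-1}\Sigma^i(e-\Sigma e)$ gives $\|e\|\le N\|e-\Sigma e\|$. By the parallelogram law,

$$\big\|\tfrac12(e+\Sigma e)\big\|^2\le\|e\|^2-\tfrac14\|e-\Sigma e\|^2\le\Big(1-\frac1{4N^2}\Big)\|e\|^2.$$

Thus $\Phi$ is a contraction with factor at most $1-1/(8N^2)$, and (5) has a unique solution. If $(x,y)\in\Gamma$, that solution is constant, so $\Lambda_{\mu,N}(x,y)=(x,y)$.

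*Nonexpansiveness.* Each link of the chain satisfies

$$\mu^2\|\Delta a_{k-1}\|^2+\|\Delta b_k\|^2\le\mu^2\|\Delta a_k\|^2+\|\Delta b_{k-1}\|^2.$$

Summing over $k$ gives $\|(\Delta a_0,\Delta b_N)\|_\mu\le\|(\Delta x,\Delta y)\|_\mu$.

*Decay of the violation.* All $a_k$ lie in $\mathcal S$. Let $\delta_k=\operatorname{dist}(b_k,K(a_k))$ for $k=0,\dots,N$, and fix $k\ge1$. Restricting the minimization in (5) to the slice at $a_{k-1}$ shows that $b_k=\Pi_{K(a_{k-1})}b_{k-1}$. Hence $\|b_k-b_{k-1}\|=\delta_{k-1}$. By Assumption 2, also $\delta_k\le\kappa\|a_k-a_{k-1}\|$.

Let $b'=\Pi_{K(a_k)}b_k$. Testing the variational inequality for (5) at $(a_k,b')\in\Gamma$ gives

$$\mu^2\|a_k-a_{k-1}\|^2\le\langle b_k-b_{k-1},b'-b_k\rangle\le\delta_{k-1}\delta_k.$$

Combining these bounds yields $\delta_k\le(\kappa/\mu)^2\delta_{k-1}$.

Let $\delta=\operatorname{dist}(y,K(x))$. Comparing $(x,y)$ with the fixed point $(x,\Pi_{K(x)}y)$ gives $\mu\|a_0-x\|\le\delta$. Therefore $\delta_0\le\delta+\kappa\|a_0-x\|\le2\delta$, which proves (6).

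*The limit.* Choose $\mu_i\downarrow\kappa$ and $N_i$ with $(\kappa/\mu_i)^{2N_i}\to0$. The maps $\Lambda_{\mu_i,N_i}$ are uniformly Lipschitz and fix $\Gamma$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit takes values in $\mathcal S\times\mathbb R^d$, fixes $\Gamma$, and is nonexpansive in $\|\cdot\|_\kappa$. By (6), its second component lies in $K(x)$. ∎

### E. Proof of Theorem 3

Given $(x,y)$, let $p=\Pi_{K(x)}y$ and $\delta=\|y-p\|$. Start from $z^0=((x,p),\dots,(x,p))$ and apply $\Phi$ exactly $M=\lceil8N^2\log(8N^2/\varepsilon)\rceil$ times. From the resulting $z^M$, define

$$\hat\Lambda(x,y)=\big(a_0^M,\ \Pi_{K(x)}b_N^M\big).$$

This uses $NM+2$ projections. The second component is safe. If $(x,y)\in\Gamma$, then $z^0$ is a fixed point, so $\hat\Lambda(x,y)=(x,y)$.

Since $z^0\in\Gamma^N$ and $\|\mathcal Tz^0-z^0\|=\delta$, we have $\|\Phi(z^0)-z^0\|\le\delta/2$. The distance from $z^M$ to the solution of (5) is thus at most $4N^2e^{-M/(8N^2)}\delta\le\varepsilon\delta/2$. By (6) and the choice of $N$,

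$$\|\hat\Lambda(x,y)-\Lambda_{\mu,N}(x,y)\|_\mu\le\varepsilon\delta.$$

Let $\hat G$ be Algorithm 1 run with $\hat\Lambda$, and with $\mu$ in place of $\kappa$ in (4). It is safe and transparent, as in Appendix A. Compare it with the same algorithm run with $\Lambda_{\mu,N}$. By (10), the latter is $\gamma_q(\rho,\mu)$-Lipschitz. By (11), the two outputs differ by at most $q\varepsilon D$ at each state. The triangle inequality completes the proof. ∎

### F. Proof of Corollary 1

For $h>0$, set $F(x)=x-hH(x)$ and $K(x)=(1-h\alpha)x+h\alpha\mathcal S$. For small $h$, Assumptions 1–3 hold with

$$\rho=\sqrt{1-2h\sigma+h^2\ell^2},\qquad\kappa=1-h\alpha,$$

and both constants lie in $(0,1-hc)$. Choose $q$ with $\gamma_q\le1-hc$. Run VSF with (3), and set $V(x)=(G_F(x)-x)/h$.

Safety gives $V(x)\in\alpha(\mathcal S-x)$. Transparency gives $V=-H$ wherever $-H$ is admissible. By (10), $V$ is Lipschitz and

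$$\langle\Delta V,\Delta x\rangle\le\frac{\gamma_q-1}{h}\|\Delta x\|^2\le-c\|\Delta x\|^2.$$

Finally, $\Pi_{\mathcal S}(x^\star-sH(x^\star))=x^\star$ for all $s>0$, and $x^\star\in K(x^\star)\subseteq\mathcal S$. Hence (3) gives $\Lambda(x^\star,F(x^\star))=(x^\star,x^\star)$. All iterates of VSF equal $x^\star$, so $V(x^\star)=0$. ∎
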